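# Generic Limits of a Non-feasible Gradient Projection Neural Network for Analytic Problems without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

***Abstract*—The non-feasible gradient projection neural network is analyzed for real analytic equality constrained problems whose constraint Jacobian has full rank at just one point, which need not be feasible. For almost every linear perturbation of the cost and almost every initial point, a bounded solution that exists for all time converges exponentially. Its limit is a limit of local minimizers of the cost on the constraint level sets that the solution crosses. Conversely, for generic data, every such point attracts an open part of these level sets. No convexity, bound on the multipliers, injected noise or condition on the gains is needed. For real constraints the limit need not be a local minimizer of the problem. It is a strict local minimizer when the constraints are holomorphic and define a complete intersection, however singular. If they are also homogeneous polynomials of a common degree, and the cost is a polynomial with positive definite leading form, then existence and boundedness are proved as well.**

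***Index Terms*—Recurrent neural networks, constrained optimization, singular constraints, saddle point avoidance, exponential convergence.**

## I. Introduction

Several families of recurrent neural networks are available for nonconvex equality constrained optimization. Penalty networks, [1], perform gradient descent on a modified cost. Lagrangian networks, [2], seek solutions of the first order optimality conditions. A third design is the non-feasible gradient projection neural network (NFGPNN) of Barbarosou and Maratos, [3], which adds a Newton step for the constraints to a projected gradient step for the cost. In [3], regular minimizers satisfying second order sufficient conditions are shown to be exponentially stable, and global convergence is obtained for convex problems. Networks in complex variables have been proved globally convergent for convex and pseudoconvex problems, [4], [5].

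The differential equation behind NFGPNN goes back to Tanabe, [6], and Yamashita, [7]. It has since been studied as a dynamical system, [8], as a null space flow, [9], and as a landing method, [10], [11]. For analytic data, a bounded feasible set and a large enough gain, Allibhoy and Cortés, [12], prove convergence to a single Kuhn–Tucker point. These convergence results assume independent constraint gradients, at least on the feasible set. Quan and Cai, [13], address loss of rank by changing the projection matrix.

A separate literature asks whether the limit is a minimizer. Smooth gradient descent avoids strict saddles from almost every initial point, [14]. For nonsmooth problems, saddle avoidance is proved in [15], [16] with injected noise. In particular, [15] obtains local minimizers of generic semialgebraic problems with Clarke regular feasible sets, using exact projections onto those sets. The critical points of a generically perturbed cost are described in [17]. Critical points on level sets approaching a singular algebraic set are studied in [18]. Neither of these last two works treats trajectories of a flow.

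This paper considers the problems

$$(\mathrm P_v)\qquad \min_{x\in R^n}\{f_v(x):\ h(x)=0\},\qquad f_v(x)=f(x)-v\cdot x, \tag{1}$$

where $f:R^n\to R$ and $h:R^n\to R^m$ are real analytic. The feasible set $\mathrm F=h^{-1}(0)$ may be singular, and Lagrange multipliers need not exist. The vector $v$ is an arbitrarily small perturbation of the cost or, in nearest point problems, the data.

Our starting point is a feature emphasized in [3]: a solution which starts outside F never enters it, and its residual $h(x(t))$ moves along a ray. By Sard's theorem, the level sets along almost every ray are smooth near F, even if F is not. Non-feasibility can therefore take the place of a constraint qualification. Assuming only that the Jacobian of $h$ has full rank somewhere, we prove the following for almost every ray and almost every $v$.

1. Every bounded solution which exists for all time converges exponentially (Theorem 1).
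2. A point attracts a set of positive measure in the level sets along the ray if and only if it is a limit of local minimizers on these level sets (Theorem 2).
3. If $\dim\mathrm F\le n-m$ and a curvature condition holds, these points are strict local minimizers of $(\mathrm P_v)$ (Theorem 3). All holomorphic constraints satisfy the curvature condition.

Theorem 4 gives conditions for existence and boundedness. One consequence is that, for any complex hypersurface defined by a homogeneous polynomial, the network finds a locally nearest point to almost every datum from almost every initial point. To our knowledge, these are the first saddle avoidance results for this flow which allow arbitrary loss of rank on F.

The stable manifold theorem does not apply here. The vector field may be undefined at the limit, several minima and saddles may merge there, and their Hessians may blow up at different rates. We work instead with Legendre transforms, which stay analytic as the level sets degenerate. Our description of the critical points (Lemma 2) extends the picture in [17] to a degenerating family. Approximate slow manifolds, [19], and Bregman distances, [20], are classical tools. For holomorphic constraints we use the spectral symmetry of Andreotti and Frankel, [21], and the fact, exploited by Smale, [22], that almost every ray misses the critical values. The main new steps show that a solution cannot switch forever between merging critical points (Lemma 6) and exclude saddles by a density argument.

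Section II describes the network, Section III states the convergence results, Section IV gives examples and Section V concludes. The main proofs are collected in the Appendix.

## II. The Neural Network and Its Relaxed Problems

Let $J(x)$ be the $m\times n$ Jacobian of $h$, and let $\Omega=\{x:\operatorname{rank}J(x)=m\}$.

*Assumption 1:* (a) The functions $f$ and $h$ are real analytic on $R^n$, and $1\le m<n$. (b) The set $\Omega$ is nonempty.

*Remark 1:* Part (b) is necessary for the explicit network (3) below to be defined anywhere. By analyticity it implies that the complement of $\Omega$ is null, that is, of Lebesgue measure zero. It allows $\Omega\cap\mathrm F=\emptyset$. Redundant or overdetermined constraints can be replaced by the single constraint $\|h\|^2=0$, provided this function is nonconstant and $n\ge2$.

For fixed gains $\mu,\rho>0$, the network of [3] applied to $(\mathrm P_v)$ is

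$$\dot x=-\mu\,[\nabla f_v(x)+J(x)^{\mathrm T}\lambda],\qquad J(x)\dot x=-\rho\,h(x). \tag{2}$$

On $\Omega$ put $J^+=J^{\mathrm T}(JJ^{\mathrm T})^{-1}$ and $P=I-J^+J$. Elimination of $\lambda$ gives

$$\dot x=-\mu P(x)\nabla f_v(x)-\rho J^+(x)h(x),\qquad x(0)=x_o\in\Omega. \tag{3}$$

A *solution* means a maximal forward solution of (3) in $\Omega$. It is *complete* if it is defined for all $t\ge0$. By (2),

$$h(x(t))=e^{-\rho t}h(x_o). \tag{4}$$

For $w\in R^m\setminus\{0\}$ and $\varepsilon>0$, define the $(n-m)$-dimensional manifold

$$M_\varepsilon=\{x\in\Omega:\ h(x)=\varepsilon w\}. \tag{5}$$

A solution starting in one of these manifolds is called a *$w$-solution*. It satisfies $x(t)\in M_{\varepsilon(t)}$ with $\dot\varepsilon=-\rho\varepsilon$. We write $B_R$ for the open ball of radius $R$ about the origin.

*Definition 1:* The vector $w$ is *admissible* if, for every $R$, we have $\bar B_R\cap h^{-1}(\varepsilon w)\subset\Omega$ for all sufficiently small $\varepsilon>0$.

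Almost every $w$ is admissible (Lemma 1).

*Definition 2:* A point $x^*$ is a *relaxed minimizer* for $(v,w)$ if $x^*=\lim x_k$, where $x_k$ is a local minimizer of $f_v$ on $M_{\varepsilon_k}$ and $\varepsilon_k\downarrow0$.

*Remark 2:* Relaxed minimizers are feasible. For admissible $w$, a strict local minimizer $x^*$ of $(\mathrm P_v)$ is a relaxed minimizer whenever $\operatorname{dist}(x^*,M_\varepsilon)\to0$. Indeed, minimizers of $f_v$ over the intersection of $M_\varepsilon$ with a small closed ball about $x^*$ converge to $x^*$.

## III. Convergence Results

### A. General Analytic Constraints

For each admissible $w$, a null set $E_w\subset R^n$ is constructed in the Appendix. It does not depend on the gains.

*Theorem 1:* Let Assumption 1 hold, let $w$ be admissible and let $v\notin E_w$. Then for every bounded complete $w$-solution there are $x^*\in\mathrm F$ and $C,c>0$ such that

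$$\|x(t)-x^*\|\le Ce^{-ct},\qquad \forall t\ge0. \tag{6}$$

*Proof:* See the Appendix. □

Our main result determines which limits occur with positive probability.

*Theorem 2:* Let Assumption 1 hold, let $w$ be admissible and let $v\notin E_w$.

(a) For every $\varepsilon>0$ and almost every $x_o\in M_\varepsilon$, if the solution from $x_o$ is bounded and complete, then its limit is a relaxed minimizer.

(b) If $x^*$ is a relaxed minimizer, then for every sufficiently small $\varepsilon>0$ there is a nonempty relatively open subset of $M_\varepsilon$ whose solutions are complete and converge to $x^*$.

*Proof:* See the Appendix. □

*Corollary 2.1:* Let Assumption 1 hold. For almost every $(v,x_o)\in R^n\times R^n$, if the solution of (3) is bounded and complete, then it converges exponentially to a relaxed minimizer for $(v,h(x_o))$.

*Proof:* See the Appendix. □

### B. Convergence to Local Minimizers

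A relaxed minimizer can fail to be a local minimizer of $(\mathrm P_v)$, because the level sets can have small convex caps which vanish in the limit (Example 1). The next assumption excludes this. Let $A(x,\lambda)$ be the restriction of the quadratic form $\sum_i\lambda_i\nabla^2h_i(x)$ to $\ker J(x)$. Let $\sigma_{\max}$ and $\sigma_{\min}$ denote its extreme eigenvalues.

*Assumption 2:* (a) $\dim\mathrm F\le n-m$. (b) For every $R$ there is $C$ such that, for all $x\in\Omega\cap B_R$ and $\lambda\in R^m$,

$$\sigma_{\max}(A)\le C\left(\|J^{\mathrm T}\lambda\|+\max\{0,-\sigma_{\min}(A)\}\right). \tag{7}$$

*Remark 3:* Condition (7) permits unbounded curvature. It holds in the following two cases.

(i) The map $h$ is *holomorphic* from $\mathbb C^{n/2}=R^n$ to $\mathbb C^{m/2}=R^m$. Then $\ker J$ is a complex subspace and $\lambda\cdot h$ is the real part of a holomorphic function. Multiplying a vector by $\sqrt{-1}$ changes the sign of the form $A$, so $\sigma_{\max}=-\sigma_{\min}$. Part (a) says that F is empty or a set-theoretic complete intersection. This is automatic for one nonconstant complex equation.

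(ii) The $h_i$ are real quadratic polynomials, and every nonzero $Q$ in the span of their Hessians has at least $m+1$ negative eigenvalues. By compactness, the $(m+1)$-th smallest eigenvalue of $Q$ is at most $-c\|Q\|$. For $Q=\sum\lambda_i\nabla^2h_i$, interlacing gives $\sigma_{\min}(A)\le-c\|Q\|$, while $\sigma_{\max}(A)\le\|Q\|$.

*Theorem 3:* Let Assumptions 1 and 2 hold, let $w$ be admissible and let $v\notin E_w$. Then every relaxed minimizer $x^*$ is a strict local minimizer of $(\mathrm P_v)$. More precisely, for some $c>0$,

$$f_v(x)\ge f_v(x^*)+c\|x-x^*\|^2\qquad\text{for all }x\in\mathrm F\text{ near }x^*.$$

*Proof:* See the Appendix. □

### C. Global Convergence Results

Call $h$ *homogeneous* if its components are homogeneous polynomials of a common positive degree.

*Theorem 4:* Let Assumption 1 hold. For almost every $x_o$ and every $v$:

(a) If $h$ is holomorphic or homogeneous, and the solution of (3) is bounded, then it is complete.

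(b) If $h$ is homogeneous, and $f$ is a polynomial of degree at least two with positive definite leading form, then the solution is bounded.

*Proof:* See the Appendix. □

*Corollary 4.1:* Let Assumptions 1 and 2 hold. For almost every $(v,x_o)$:

(a) If $h$ is holomorphic, the solution of (3) is either unbounded, or is complete and converges exponentially to a strict local minimizer of $(\mathrm P_v)$.

(b) If $f$ and $h$ are as in Theorem 4(b), the solution is complete and converges exponentially to a strict local minimizer of $(\mathrm P_v)$.

*Proof:* See the Appendix. □

## IV. Examples

*Example 1:* Assumption 2(b) cannot be dropped. Take

$$h(x)=x_2(x_1^2+x_2^2),\qquad f(x)=-x_2,\qquad w=1.$$

The feasible set is the line $x_2=0$, on which $f_v=-v_1x_1$ has no stationary point if $v_1\neq0$. Near $(0,1)$, the curve $M_1$ is $x_2=1-x_1^2/3+O(x_1^4)$. Hence, for small $v$, the cost $f_v$ has a local minimizer $a_v$ on $M_1$. By homogeneity, $\varepsilon^{1/3}a_v$ is a local minimizer on $M_\varepsilon$, so the origin is a relaxed minimizer. The flow is transversal to the curves $M_\varepsilon$. By Theorem 2(b), for almost every small $v$ the origin therefore attracts an open subset of the plane.

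*Example 2:* The perturbation $v$ cannot be dropped. Let $h(x)=x_2$ and $v=0$. For $f=x_1^3$, all solutions with $x_1(0)>0$ converge to the origin, which is not a relaxed minimizer. For the strictly convex cost $f=x_1^4+x_2^2$ and $x_1(0)\ne0$, the error is of exact order $t^{-1/2}$. Thus the exponential rate in [3, Corollary 3.1] needs a further hypothesis, such as the second order condition of [3, Theorem 3].

*Example 3:* Let $h$ be any nonconstant homogeneous polynomial in at least two complex variables, and let $f=\frac12\|x\|^2$. Then $(\mathrm P_v)$ asks for the point of F nearest to $v$, and Corollary 4.1(b) applies with no further hypothesis. If $h$ is the discriminant of the characteristic polynomial, the network finds a locally nearest complex matrix with a multiple eigenvalue. If $h$ is the resultant of two binary forms, it finds a locally nearest pair with a common root. In both cases convergence is exponential for almost all data and initial points, and the singularities of F need not be known.

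## V. Conclusions

For analytic problems with a generic linear term, the limits of almost all bounded complete solutions of NFGPNN have been characterized without a constraint qualification. They are the relaxed minimizers, and they are approached exponentially. For holomorphic complete intersections they are strict local minimizers, whereas real constraints can create spurious attractors.

The results concern continuous time and give no estimate of the exponent in (6). Outside the cases covered by Theorem 4, escape to infinity and loss of rank in finite time are not excluded.

## Appendix

The letters $C,c$ denote positive constants which may change from line to line. *Definable* means globally subanalytic. We use the following standard facts, [23]. The restrictions of $f$ and $h$ to balls are definable, and so is any set described from definable sets by a first order formula. Cell decomposition, uniform finiteness and definable choice hold. A definable function of one variable has a convergent Puiseux expansion at $0^+$.

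We also use Pawłucki's Puiseux theorem with parameters, [24]:

*Let $V\subset R^n$ be open and definable, and let $e:V\to(0,\infty)$ be continuous and definable. Let $\phi$ be bounded and definable on $\{(p,\varepsilon):p\in V,\ 0<\varepsilon<e(p)\}$. Then there is an integer $N\ge1$ such that, for all $v\in V$ outside a null set, $\phi(p,\delta^N)$ extends analytically from $\delta>0$ to a neighborhood of $(v,0)$.*

### A. Branches of Critical Points

*Lemma 1:* Almost every $w$ is admissible. If $w$ is admissible and $R>0$, there are $\alpha,\alpha'>0$ such that, for small $\varepsilon$,

$$\|J^+h\|\le C\varepsilon^\alpha,\qquad \det(JJ^{\mathrm T})\ge\varepsilon^{\alpha'}\qquad\text{on }\bar B_R\cap M_\varepsilon. \tag{8}$$

*Proof:* The set $S_R=h(\bar B_R\setminus\Omega)$ is definable, and it is null by Sard's theorem. In polar coordinates we see that, for almost every $w$, the set $\{\varepsilon>0:\varepsilon w\in S_R\}$ is null. Being definable, it is finite. Taking all integers $R$ proves the first claim.

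For small $\varepsilon$, the sets $\bar B_R\cap M_\varepsilon$ are compact, and are either all empty or all nonempty. In the second case, choose definably a maximizer $\gamma(\varepsilon)$ of $\|J^+w\|$ on each. The curve $\gamma$ is bounded, so its Puiseux expansion gives $\|\gamma'\|\le C\varepsilon^{\alpha-1}$ with $\alpha>0$. Since $J\gamma'=w$, we have $\|J^+w\|\le\|\gamma'\|$ at $\gamma(\varepsilon)$. Multiplication by $\varepsilon$ gives the first bound. The minimum of $\det(JJ^{\mathrm T})$ is a positive definable function of $\varepsilon$, which gives the second. □

*Lemma 2:* Fix an admissible $w$ and an integer $R$. For every $v$ outside a null set, there are an open ball $U$ about $v$, an integer $N\ge1/\alpha$, a number $\delta_0>0$ and finitely many analytic functions $G_j$ on $U\times(-\delta_0,\delta_0)$ with the following properties. Put $Z_j=\nabla_pG_j$ and $K_j=\nabla_p^2G_j$.

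(i) For $p\in U$ and $0<\delta<\delta_0$, the points $Z_j(p,\delta)$ are distinct and are exactly the critical points of $f_p$ on $B_R\cap M_{\delta^N}$. Moreover, $G_j=-f_p(Z_j)$.

(ii) At such a point, $K_j$ vanishes on $(\ker J)^\perp$. On $\ker J$ it is the inverse of the reduced Hessian $H=\nabla^2f|_{\ker J}+A(Z_j,\lambda)$, where $\nabla f+J^{\mathrm T}\lambda=p$.

(iii) For $i\ne j$, we have $G_i-G_j=\delta^{a_{ij}}u_{ij}$, where $a_{ij}\ge0$ is an integer, $u_{ij}$ is analytic and $u_{ij}(v,0)\ne0$.

(iv) The rank $k_j$ of $K_j(\cdot,0)$ is constant on $U$. If $\dim\mathrm F\le n-m=k_j$, then F is a manifold of dimension $n-m$ near $Z_j(v,0)$.

*Proof:* For fixed $\varepsilon$, apply Sard's theorem to $(x,\lambda)\mapsto\nabla f+J^{\mathrm T}\lambda$ on the $n$-dimensional manifold $(B_R\cap M_\varepsilon)\times R^m$. For almost every $p$, the critical set of $f_p$ is discrete, hence finite by definability. The definable set of pairs $(p,\varepsilon)$ with an infinite critical set therefore has empty interior.

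By uniform finiteness and cell decomposition, $R^n$ is covered up to a null set by finitely many open cells $V$ with the following property. On a band $\{p\in V,\ 0<\varepsilon<e(p)\}$, the number of critical points is finite and constant. Order them lexicographically and apply Pawłucki's theorem, replacing $N$ by a multiple if necessary. Near almost every $v$ this gives analytic maps $Z_j$ which list the critical points.

Set $G_j=p\cdot Z_j-f(Z_j)$. For $\delta>0$ we have $JD_pZ_j=0$ and $p-\nabla f\perp\ker J$. Hence $\nabla_pG_j=Z_j$, which proves (i). The matrix $K_j=D_pZ_j$ is thus symmetric, with range in $\ker J$. Differentiate $\nabla f(Z_j)+J^{\mathrm T}\lambda=p$ in $p$ and multiply by $P$ to obtain

$$P\Big(\nabla^2f+\sum_i\lambda_i\nabla^2h_i\Big)K_j=P.$$

This proves (ii).

Countably many balls $U$ cover the points $v$ obtained so far. In each, $G_i-G_j\not\equiv0$ because $Z_i\ne Z_j$. Factor out the highest power of $\delta$, and discard the zeros of $u_{ij}(\cdot,0)$. Also discard the points where $K_j(\cdot,0)$ does not attain its maximal rank. These are proper analytic subsets of $U$, hence null.

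Finally, suppose $\dim\mathrm F\le n-m$. The points of $\mathrm F\cap B_{R+1}$ near which F is not an $(n-m)$-manifold lie in a definable set of dimension less than $n-m$. If $Z_j(\cdot,0)$ has rank $n-m$, the preimage of this set is null. Discard it too, and shrink $U$ about each remaining $v$. □

Let $E_w$ be the union of these null sets over all integers $R$. We call $Z_j$ a *branch*, and call it *minimizing* if $K_j\succeq0$ for $\delta>0$. By (ii), the inertia of $K_j$ is constant on $U\times(0,\delta_0)$. So $H$ is everywhere positive definite on a minimizing branch, and everywhere has a negative eigenvalue on any other branch. Consequently, *a point of $B_R$ is a relaxed minimizer if and only if it equals $Z_j(v,0)$ for a minimizing branch.*

Until the end of the proof of Theorem 3, fix $w$, $R$ and $v\notin E_w$. Rescale time so that $\mu=1$, and replace $f$ by $f_v$ so that $v=0$. Shrink $U$ and $\delta_0$ so that the derivatives of the $G_j$ up to third order are bounded. With $\varepsilon=\delta^N$ and $\kappa=\rho/N$, the network reads

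$$\dot x=-p(x),\qquad\dot\delta=-\kappa\delta,\qquad p(x)=P\nabla f+\rho J^+h. \tag{9}$$

Since $p(x)-\nabla f(x)\perp\ker J$, *every point $x$ is a critical point of $f_{p(x)}$ on its own level set*. Hence, if $x\in B_R\cap M_{\delta^N}$, $0<\delta<\delta_0$ and $p(x)\in U$, then

$$x=Z_j(p(x),\delta) \tag{10}$$

for exactly one $j$. We then say that $x$ *lies on branch $j$*. The index is locally constant, because the $Z_j$ are continuous and distinct. Also, by (8), for small $\delta$ the vector $p$ is bounded along $w$-solutions in $B_R$, and

$$\dot f=-\|p\|^2+O(\delta). \tag{11}$$

*Proof of Theorem 1:* Take $R$ such that $B_R$ contains the closure of the trajectory. By (11), for some $C_1$ and all large $t$,

$$\frac{d}{dt}(f+C_1\delta)\le-\|p\|^2-\delta.$$

Thus $f(x(t))$ has a limit $f^*$, and $W=f-f^*+C_1\delta$ decreases to zero.

Since $\nabla_p[f(Z_j)]=K_jp$, on branch $j$ we have

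$$f(x)=f(Z_j(0,0))+O(\|p\|^2+\delta).$$

There are finitely many branches. So, for small $r$ and large $t$, the condition $\|p\|<r$ forces $f(Z_j(0,0))=f^*$, and hence $W\le C(\|p\|^2+\delta)$. This bound is trivial when $\|p\|\ge r$. Therefore $\dot W\le-cW$ for large $t$. Since

$$\int_t^{t+1}\|\dot x\|\,ds\le W(t)^{1/2},$$

summation gives (6), and (4) gives $x^*\in\mathrm F$. Finally, $p\to0$ along a sequence of times, so $x^*=Z_j(0,0)$ for some $j$. □

### B. Solutions Settle on One Branch

*Lemma 3:* Let $x(t)$ be a $w$-solution lying on branch $j$, and let $\bar p(t)$ be any $C^1$ curve in $U$. Put $\bar x=Z_j(\bar p,\delta)$, $\Delta=p-\bar p$ and

$$D=f_{\bar p}(x)-f_{\bar p}(\bar x)=G_j(\bar p,\delta)-G_j(p,\delta)+x\cdot\Delta. \tag{12}$$

Then

$$\dot D=\Delta\cdot(\dot x-\dot{\bar x})+O\big((\|\dot{\bar p}\|+\delta)\|\Delta\|^2\big). \tag{13}$$

*Proof:* The two expressions in (12) agree by Lemma 2(i). On differentiating the second, the terms containing $\dot p$ cancel, and

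$$\dot D=\dot x\cdot\Delta-(x-\bar x)\cdot\dot{\bar p}-\dot\delta\,[\partial_\delta G_j(p,\delta)-\partial_\delta G_j(\bar p,\delta)].$$

Expand at $(\bar p,\delta)$. We have $x-\bar x=K_j\Delta+O(\|\Delta\|^2)$, and the bracket equals $\partial_\delta Z_j\cdot\Delta+O(\|\Delta\|^2)$. Since $\dot{\bar x}=K_j\dot{\bar p}+\dot\delta\,\partial_\delta Z_j$, (13) follows. □

Now fix a point $x^*\in B_R$ of the form $Z_j(0,0)$. Translate it to the origin, moving the ball $B_R$ with it. Let $\mathcal I=\{j:Z_j(0,0)=0\}$. For $j\in\mathcal I$ we have $G_j(0,0)=-f(0)$. By Lemma 2(iii), $a_{ij}\ge1$ for distinct $i,j\in\mathcal I$, so the functions $G_j(\cdot,0)$, $j\in\mathcal I$, coincide.

Let $K_0$ be their common Hessian at $0$. Let $Y$ be its range, possibly $\{0\}$, and let $\pi$ be the orthogonal projection onto $Y$.

*Lemma 4:* For every integer $q\ge1$ there are analytic maps $\Pi_j(y,\delta)\in R^n$, $j\in\mathcal I$, defined near the origin of $Y\times R$ and vanishing there, such that $X_j=Z_j(\Pi_j,\delta)$ satisfies

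$$\pi X_j=y,\qquad D_yX_j\,\pi\Pi_j+\kappa\delta\,\partial_\delta X_j=\Pi_j+O(\delta^q). \tag{14}$$

Moreover, $\Pi_i-\Pi_j$ is divisible by $\delta^{a_{ij}}$.

*Proof:* Write $p=(\xi,\eta)\in Y\oplus Y^\perp$. Since $K_0$ is invertible on $Y$, the equation $\pi Z_j=y$ has an analytic solution $\xi=\Xi_j(y,\eta,\delta)$. At $\delta=0$ the map $Z_j$ has constant rank $\dim Y$. In the coordinates $(y,\eta)$ it is therefore independent of $\eta$, and

$$Z_j((\Xi_j,\eta),\delta)=\big(y,\ s(y)+\delta\beta_j(y,\eta,\delta)\big). \tag{15}$$

Here $s$ and $\beta_j$ are analytic, $s$ does not depend on $j$, and $Ds(0)=0$.

We seek $\Pi_j=(\Xi_j,\eta)$ with $\eta=\eta(y,\delta)$. The first identity in (14) and the $Y$ component of the second then hold exactly. The $Y^\perp$ component requires, up to $O(\delta^q)$,

$$\eta-Ds(y)\,\Xi_j(y,\eta,\delta)=T_j[\eta]:=\kappa\delta\,\partial_\delta\varphi+D_y\varphi\;\Xi_j, \tag{16}$$

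where $\varphi(y,\delta)=\delta\beta_j(y,\eta(y,\delta),\delta)$. The function $T_j[\eta]$ is divisible by $\delta$. If $\eta\equiv\tilde\eta$ modulo $\delta^\nu$, then $T_j[\eta]\equiv T_j[\tilde\eta]$ modulo $\delta^{\nu+1}$.

Start with $\eta^0=0$. Define $\eta^{\nu+1}$ by solving (16) with right hand side $T_j[\eta^\nu]$. The implicit function theorem applies because $Ds(0)=0$, and it gives $\eta^{\nu+1}(0,0)=0$. By induction, $\eta^{\nu+1}\equiv\eta^\nu$ modulo $\delta^\nu$. Hence $\eta^q$ solves (16) modulo $\delta^q$.

Finally, $Z_i\equiv Z_j$ modulo $\delta^{a_{ij}}$. This congruence is preserved by the implicit function theorem, by composition, and by the operators $D_y$ and $\delta\partial_\delta$. It therefore passes to $\Pi_i$ and $\Pi_j$. □

By (8) and (9), there is an integer $b\ge1$ such that

$$\|J^+\|+\|\dot p\|+\|\ddot p\|\le C\delta^{-b}$$

along $w$-solutions in $B_R$, for small $\delta$. Fix $q\ge3b+5$ larger than all the $a_{ij}$, and put $\omega=q\kappa+1$. With $\Pi_j$ evaluated at $(\pi x,\delta)$, define

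$$L_j(x,\delta)=f(x)-\Pi_j\cdot x+G_j(\Pi_j,\delta),\qquad\Delta_j=p(x)-\Pi_j. \tag{17}$$

Each $L_j$ is analytic near the origin, and $L_j(0,0)=0$. Along $w$-solutions near the origin,

$$\|\dot\Delta_j\|+\|\ddot\Delta_j\|\le C\delta^{-b}. \tag{18}$$

For distinct $i,j\in\mathcal I$,

$$L_i-L_j=(G_i-G_j)(\Pi_i,\delta)+(\Pi_i-\Pi_j)\cdot\Big(\int_0^1Z_j(\Pi_j+\theta(\Pi_i-\Pi_j),\delta)\,d\theta-x\Big).$$

The last factor vanishes at the origin. Hence

$$L_i-L_j=\delta^{a_{ij}}\phi_{ij}(x,\delta),\qquad\phi_{ij}\text{ analytic},\quad\phi_{ij}(0,0)\ne0. \tag{19}$$

*Lemma 5:* There is $C$ such that, for all small $r$, if $x$ lies on branch $j\in\mathcal I$ with $\|p\|\le r$ and $\delta\le r$, then

$$|L_j|\le Cr\|\Delta_j\|^2,\qquad\dot L_j\le-\tfrac34\|\Delta_j\|^2+\delta^q. \tag{20}$$

*Proof:* The vectors $x$, $\Pi_j$ and $\Delta_j$ are $O(r)$. From

$$0=\pi(x-X_j)=K_0\Delta_j+O(r\|\Delta_j\|)$$

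we obtain $\pi\Delta_j=O(r\|\Delta_j\|)$. The function $L_j$ equals $D$ in (12) for $\bar p=\Pi_j$. Taylor's formula gives $L_j=\frac12\Delta_j\cdot K_0\Delta_j+O(r\|\Delta_j\|^2)$, which proves the first bound.

For this choice of $\bar p$ we have $\dot{\bar p}=O(r)$. By (14),

$$\dot{\bar x}=-D_yX_j\,\pi p-\kappa\delta\,\partial_\delta X_j=-\Pi_j+O(r\|\Delta_j\|+\delta^q).$$

Thus (13) gives $\dot L_j\le-(1-Cr)\|\Delta_j\|^2+C\delta^q\|\Delta_j\|$, which proves the second bound. □

*Lemma 6:* Every complete $w$-solution converging to the origin satisfies $p\to0$ and $\dot p\to0$. In particular, it eventually lies on a single branch.

*Proof:* Call $j\in\mathcal I$ *leading* at time $t$ if it minimizes $|L_j|$.

*(a) A differential inequality.* We claim that, for large $t$, every leading index satisfies

$$\dot L_j\le-\tfrac14\|\Delta_j\|^2-\omega|L_j|+\delta^q. \tag{21}$$

Suppose first that $\|p\|\le r$, with $r$ small. For large $t$ the solution then lies on a branch $i\in\mathcal I$. If $j=i$, (21) follows from (20). If $j\ne i$, then $|L_i-L_j|\le2|L_i|$, so (19) and (20) give

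$$\delta^{a_{ij}}\le Cr\|\Delta_i\|^2.$$

By (19) and Lemma 4, both $\dot L_j-\dot L_i$ and $\Delta_j-\Delta_i$ are $O(\delta^{a_{ij}})$. Therefore

$$\dot L_j+\tfrac14\|\Delta_j\|^2+\omega|L_j|\le(-\tfrac12+Cr)\|\Delta_i\|^2+\delta^q,$$

with $C$ independent of $r$. Fix $r$ small enough for (21) to follow.

Suppose next that $\|p\|>r$. The gradient of $L_j-f$ in $x$ vanishes at the origin. So (11) gives $\dot L_j=-\|p\|^2+o(1)$ as $t\to\infty$. Also $L_j=o(1)$ and $\Delta_j=p+o(1)$. Thus (21) again holds for large $t$.

*(b) The leading index is eventually constant.* By (19), we may number $\mathcal I$ so that $L_1<L_2<\cdots$ for large $t$. Two indices can both be leading only if they are consecutive and $L_j+L_{j+1}=0$. At any zero of this sum both indices are leading, and

$$|L_j|=|L_{j+1}|\ge c\,\delta^{a_{j,j+1}}.$$

Since $q>a_{j,j+1}$, (21) shows that the sum has a negative derivative at every sufficiently late zero. It therefore has at most one such zero. Eventually the leading index $j$ is unique, and by continuity it is constant.

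*(c) Decay.* For this index, (21) gives

$$\frac{d}{dt}(L_j-\delta^q)\le-\omega(L_j-\delta^q). \tag{22}$$

Hence $L_j\le C\delta^q$. Integrating (21) and using $L_j\to0$, we obtain

$$\int_t^\infty\|\Delta_j\|^2ds\le C\delta(t)^q. \tag{23}$$

Any $C^2$ function $\Delta$ on an interval of length $\tau$ satisfies

$$\sup\|\Delta\|+\tau\sup\|\dot\Delta\|\le C\big(\tau^{-1/2}\|\Delta\|_{L^2}+\tau^2\sup\|\ddot\Delta\|\big), \tag{24}$$

as one sees by comparing $\Delta$ with its affine Taylor polynomial. Apply this on $[t,t+\tau]$ with $\tau=\delta(t)^{b+1}$. By (18), (23) and $q\ge3b+5$, we get $\|\Delta_j\|+\|\dot\Delta_j\|\le C\delta$. So $p=\Pi_j+\Delta_j\to0$. Since $\dot\Pi_j=O(\|p\|+\delta)$, also $\dot p\to0$. □

### C. Proofs of the Remaining Results

*Proof of Theorem 2:* *(a) Saddle branches are avoided.* Let branch $j$ be non-minimizing. Fix a small $r$ and a number $0<\delta_1\le r$. Let $\mathcal A\subset M_{\delta_1^N}$ consist of the points whose solutions are complete, lie on branch $j$ with $\|p\|,\|\dot p\|\le r$ for all $t\ge0$, and satisfy $p\to0$.

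Take two solutions $x,\bar x$ starting in $\mathcal A$, and apply Lemma 3 with $\bar p=p(\bar x)$. Here $\dot x-\dot{\bar x}=-\Delta$, so

$$\dot D\le-(1-Cr)\|\Delta\|^2\le0.$$

As $D\to0$, it follows that $D(0)\ge0$. In other words,

$$f_{p(\bar x)}(x)\ge f_{p(\bar x)}(\bar x),\qquad\forall x,\bar x\in\mathcal A. \tag{25}$$

But $\bar x$ is a critical point of $f_{p(\bar x)}$ on $M_{\delta_1^N}$, and its Hessian has a negative eigenvalue. In a chart about $\bar x$, this function is smaller than its value at $\bar x$ on a truncated open cone with vertex $\bar x$. By (25), $\mathcal A$ misses this cone. Thus no point of $\mathcal A$ is a density point of $\mathcal A$. By Lebesgue's density theorem, which also holds for outer measure, $\mathcal A$ is null.

By Theorem 1 and Lemma 6, every bounded complete $w$-solution eventually lies on one branch, for a suitable integer $R$. If that branch is non-minimizing, the solution meets the corresponding set $\mathcal A$ for some rational $\delta_1$. The flow maps an open subset of $M_\varepsilon$ diffeomorphically onto an open subset of $M_{\delta_1^N}$, so preimages of null sets are null. There are countably many choices of $R$, $j$ and $\delta_1$. Hence almost every bounded complete solution from $M_\varepsilon$ ends on a minimizing branch, and its limit is a relaxed minimizer.

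*(b) Minimizing branches attract.* Choose $R$ with $x^*\in B_R$, and translate $x^*$ to the origin. Let $j\in\mathcal I$ be minimizing. For small $\delta_1$, put $x_1=X_j(0,\delta_1)$.

Differentiating $h(X_j)=\delta^Nw$ and using (14), we find at $x_1$ that

$$J\Pi_j=\rho h+O(\delta_1^q)=Jp(x_1)+O(\delta_1^q).$$

Both $\Pi_j$ and $p(x_1)$ belong to $\nabla f+(\ker J)^\perp$. Hence $\Delta_j=J^+J\Delta_j=O(\delta_1^{q-b})$. The point $x_1$ is critical for $f_{p'}$ for every $p'$ on the segment from $\Pi_j$ to $p(x_1)$. The branch index is constant along this segment, so $x_1$ lies on branch $j$. Also $L_j(x_1,\delta_1)=0$.

Consequently, the points of $M_{\delta_1^N}$ which lie on branch $j$ and satisfy

$$\|\pi x\|<\delta_1,\qquad\|\Delta_j\|<\delta_1,\qquad L_j<\delta_1^q$$

form a nonempty relatively open set. Take a solution starting there. Fix a small $r$, let $\delta_1$ be much smaller, and let $[0,t_1)$ be the maximal interval on which the solution exists and $\|p\|<r$. On this interval it stays on branch $j$, within $O(r)$ of the origin. The constants below do not depend on $\delta_1$ or $t_1$.

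By Lemma 5, (21) and (22) hold, so $L_j\le\delta^q$. Since $G_j(\cdot,\delta)$ is convex, (12) gives $L_j\ge0$. Integration of (21) now gives (23) with upper limit $t_1$.

Put $\tau=\delta(t)^{b+1}$. For $t\ge\tau$, apply (24) on $[t-\tau,t]$. For $t<\tau$, use (18) and the initial bound on $\Delta_j$. In both cases $\|\Delta_j(t)\|\le C\delta(t)$.

The vector $y=\pi x=\pi X_j$ satisfies $y=K_0\pi\Pi_j+O(\|y\|^2+\delta)$. Therefore

$$\dot y=-\pi\Pi_j-\pi\Delta_j=-(K_0|_Y)^{-1}y+O(\|y\|^2+\delta).$$

The operator $K_0|_Y$ is positive definite, because the branch is minimizing. For small $\delta_1$, Gronwall's inequality gives $\|y\|\le C\delta_1e^{-ct}$, and hence $\|p\|\le C\delta_1e^{-ct}\le r/2$. By admissibility, the solution stays in a compact subset of $\Omega$ over finite times. Thus $t_1=\infty$, and $x=Z_j(p,\delta)\to0$. □

*Proof of Theorem 3:* Write $x^*=Z_j(0,0)$ with branch $j$ minimizing. At $Z_j(0,\delta)$ we have $H\succ0$, so $\sigma_{\min}(A)\ge-C$. Also $J^{\mathrm T}\lambda=-\nabla f$ is bounded. By (7), $H$ is bounded as $\delta\to0$. The $n-m$ nonzero eigenvalues of $K_j(0,\delta)$ are therefore at least $c$. So $K_0=K_j(0,0)$ is positive semidefinite of rank $n-m$.

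The restriction of $Z_j(\cdot,0)$ to the range $Y$ of $K_0$ is an immersion near $0$, with values in F. By Lemma 2(iv), it parametrizes a neighborhood of $x^*$ in F. Since $\nabla_p[f(Z_j)]=K_jp$,

$$f(Z_j(p,0))-f(x^*)=\tfrac12p\cdot K_0p+O(\|p\|^3)\ge c\|Z_j(p,0)-x^*\|^2$$

for small $p\in Y$. □

*Proof of Corollary 2.1:* Let $\mathcal B$ be the set of pairs $(v,x_o)\in R^n\times\Omega$, with $h(x_o)\ne0$, for which the assertion fails. Completeness, boundedness and exponential convergence can be tested at rational times. They are therefore Borel conditions, and the limit is a Borel function of $(v,x_o)$. Being a relaxed minimizer is a definable condition on bounded sets of triples $(x^*,v,w)$. Hence $\mathcal B$ is Borel.

Apply Theorems 1 and 2(a) with $\varepsilon=1$. For almost every $w$, and then almost every $v$, the section of $\mathcal B$ in $\Omega\cap h^{-1}(w)$ is null. Since $h$ is a submersion on $\Omega$, Tonelli's theorem and the coarea formula show that $\mathcal B$ is null. The omitted initial points also form a null set. □

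*Proof of Theorem 4:* (a) If $h$ is homogeneous, its critical values form a cone, which is null by Sard's theorem. If $h$ is holomorphic, its critical set is a countable union of complex manifolds on each of which $h$ has constant rank. By Sard's theorem, this complex rank is less than $m/2$. The critical values thus lie in countably many manifolds of real dimension at most $m-2$, and the cone over them is null.

In either case, for almost every $x_o$, the whole open ray through $w=h(x_o)$ consists of regular values. By (4), a bounded solution then stays in a compact subset of $\Omega$ on every finite time interval, so it is complete.

(b) For such $w$, compactness extends the first bound in (8), with $R=1$, to all $\varepsilon\in(0,1]$. The vector field $J^+h$ is homogeneous of degree one. If $x\in M_\varepsilon$ and $\|x\|\ge1$, then $x/\|x\|\in M_{\varepsilon'}$ for some $\varepsilon'\le\varepsilon$. Hence

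$$\|J^+h\|\le C(1+\|x\|)\,\varepsilon^\alpha\qquad\text{on }M_\varepsilon,\quad0<\varepsilon\le1.$$

Add a constant to $f_v$ to obtain a function $V\ge1$. By the hypothesis on $f$, this function is coercive and satisfies $(1+\|x\|)\|\nabla V\|\le CV$. Along (3),

$$\dot V\le\rho\,\|\nabla V\|\,\|J^+h\|\le Ce^{-\alpha\rho t}V.$$

So $V$ is bounded, and hence so is $x(t)$. □

*Proof of Corollary 4.1:* Repeat the proof of Corollary 2.1 with "strict local minimizer of $(\mathrm P_v)$" in place of "relaxed minimizer". This condition is also definable on bounded sets, and Theorem 3 shows that the exceptional sections remain null. Thus, for almost every $(v,x_o)$, a bounded complete solution converges exponentially to a strict local minimizer. Theorem 4 now gives both statements. □
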